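# THE SYMMETRIC SEQUENTIAL ORDERING PROBLEM IS NP-HARD TO APPROXIMATE WITHIN A POLYNOMIAL FACTOR (WITH AN APPLICATION TO SHORTEST COMMON SUPERSEQUENCES)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential ordering problem (SOP) asks for a cheapest order of $n$ tasks that respects given precedences. This paper shows that, for some constant $\delta>0$, it is NP-hard to estimate the optimum within a factor $n^\delta$ even for symmetric costs obeying the triangle inequality. The result holds when the precedences form disjoint chains and the costs are either unit set-ups between families of tasks or distances on a line. The same hardness is proved for the shortest common supersequence problem, where $n$ is the total length of the strings and the alphabet is part of the input. The reduction is deterministic and does not use the PCP theorem.

**Key words.** sequential ordering problem, precedence constraints, shortest common supersequence, lower bounds, hardness of approximation

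**AMS subject classifications.** 68Q17, 90C27, 90B35

## 1. Introduction and problem definition

An instance of the SOP consists of $n$ tasks, an acyclic precedence digraph on them, and a cost $c_{ij}\ge0$ for doing task $j$ immediately after task $i$. An order of the tasks is *feasible* if it respects all precedences. We seek a feasible order of minimum total cost.

Ascheuer, Escudero, Grötschel, and Stoer [4] studied the SOP in production planning. They wanted lower bounds strong enough to certify the quality of a heuristic solution, and they obtained bounds from classes of inequalities that can be separated in polynomial time. We ask how good any efficiently computable lower bound can be.

For arbitrary costs, the Hamiltonian path problem already excludes every guarantee. We therefore consider two of the simplest symmetric cost structures with the triangle inequality.

- *Family costs.* The tasks are partitioned into families, and $c_{ij}$ is $0$ within a family and $1$ between families.
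- *Line costs.* Task $i$ has an integer location $x_i$, and $c_{ij}=|x_i-x_j|$. Locations may coincide.

Without precedences both cases are trivial. With precedences they are closely related to the *shortest common supersequence problem* (SCS): given a set of strings, find a shortest string that contains each of them as a subsequence.

Jiang and Li [13] proved that SCS has no constant-factor approximation unless P = NP. They also excluded some power of the logarithm, unless NP has quasi-polynomial time algorithms. Bhatia, Khuller, and Naor [6] studied scheduling with set-ups, and Charikar, Motwani, Raghavan, and Silverstein [8] carried hardness over from SCS to the SOP on a line. These papers contain bounds that grow with the number of distinct machines or locations. Measured in the size of the input, however, the published bounds that we know of are polylogarithmic. On the positive side, symmetric metric instances with a single chain of precedences admit small constant ratios [1], [2], [7].

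We prove that the obstacle is polynomial in the size of the input.

**THEOREM 1.1.** *There is a constant $\delta>0$ such that it is NP-hard to estimate, within a factor $n^\delta$, the length of a shortest common supersequence of strings of total length $n$. The alphabet is part of the input.*

**THEOREM 1.2.** *There is a constant $\delta>0$ such that it is NP-hard to estimate the optimum of the SOP on $n$ tasks within a factor $n^\delta$. This holds for family costs and for line costs, even if the precedences form disjoint chains.*

In particular, unless P = NP, every cutting plane bound computable in polynomial time is too small by a factor $n^\delta$ on infinitely many such instances.

The reduction passes through systems of linear tests whose outcomes must lie in short lists. Satisfaction by lists also appears in the work of Barto and Kozik [5]. The main difficulty is that a list lets a variable take different values in different constraints. We prevent this by having one short value commit to a whole assignment. The commit-and-open pattern and the hash tree come from Merkle [15] and Kilian [14], and the recursion resembles proof composition [3]. Our commitments use no cryptographic assumption. They are binding because the lists are short.

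Section 2 defines the test systems, and § 3 turns them into strings. Section 4 treats tests on single values. Commitments to short and to long vectors are built in §§ 5 and 6. The proofs are completed in § 7.

## 2. Test systems

We reduce from one-in-three satisfiability without negations, which is NP-complete [11, Problem LO4]. An instance has $N$ unknowns and at most $N$ equations $z_i+z_j+z_k=1$. It is *solvable* if it has a solution $z\in\{0,1\}^N$. By adding unused unknowns we may assume that $N$ exceeds any fixed constant. Asymptotic notation refers to $N\to\infty$, and $\log$ has base 2.

Set
$$m:=\lceil10^6\log N\rceil,\qquad t:=\lfloor\tfrac12\log m\rfloor,\qquad M:=2^t\le\sqrt m. \tag{2.1a}$$
Choose a prime $p$ with $2^{4m/M}\le p\le2^{4m/M+1}$, and set
$$q:=p^{M/4},\qquad F:=\mathbb F_q,\qquad G:=\mathbb F_p^M,\qquad g:=q^{1/400}. \tag{2.1b}$$
Then $2^m\le q\le2^{m+\sqrt m}$. Thus $q$ and $|G|=q^4$ are polynomial in $N$, and $g\ge N^{2500}$.

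All variables range over $G$. We identify $F$, $F^2$, and $\mathbb F_p^{M/2}$ with coordinate subspaces of $G$. When a variable is said to range over one of these, its other coordinates are ignored.

A *class* $\kappa$ has a *capacity* $\operatorname{cap}(\kappa)\in\{1,q\}$ and an additive map $\varphi_\kappa:G^a\to G$, where $1\le a\le3$. A *test* of class $\kappa$ specifies variables $\xi_1,\dots,\xi_a$ and a constant $e\in G$. Its *outcome* is $\varphi_\kappa(\xi_1,\dots,\xi_a)+e$.

A *system* is a set of variables together with tests on them. It has *depth* at most $K$ if its variables can be arranged in a rooted forest with at most $K$ levels so that the variables of each test lie on one path from a root to a leaf.

A *list assignment* gives every class a set $L(\kappa)\subseteq G$. A test *passes* if its outcome lies in the list of its class. The assignment *satisfies* a system if, for some values of the variables, all its tests pass. Different systems have separate variables but may share classes.

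**THEOREM 2.2.** *From a one-in-three instance one can construct in polynomial time systems $T_\omega$, $\omega\in\Omega$, with $|\Omega|\le q^{15}$. Each has depth at most $21$ and at most $N^2$ variables and tests altogether. Moreover:*

(a) *If the instance is solvable, some list assignment with $|L(\kappa)|\le\operatorname{cap}(\kappa)$ for all $\kappa$ satisfies every $T_\omega$.*

(b) *Otherwise, every list assignment with $|L(\kappa)|\le g\operatorname{cap}(\kappa)$ for all $\kappa$ satisfies fewer than half of the $T_\omega$.*

We call $\omega$ a *seed*. The theorem is proved in §§ 4–7.

## 3. From test systems to strings

We build one string for each seed. The string runs through all values of its variables in nested loops. In the solvable case, a short supersequence runs through additive shifts of the lists in loops of the same shape.

Put $K:=22$ and $\Delta:=N^2$. Embed each $T_\omega$ in the complete $\Delta$-ary tree of depth $K$ as follows. Hang its forest of variables below the root. For each test, add a new path from its deepest variable to a leaf, and let that leaf carry the test. Fill up the tree, giving dummy variables to all new nodes other than the root.

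Let $n_\kappa$ be the number of tests of class $\kappa$ in all the systems together. Set
$$\ell_\kappa:=\frac{q\,n_\kappa}{\operatorname{cap}(\kappa)},\qquad S:=\sum_\kappa\operatorname{cap}(\kappa)\,\ell_\kappa\le q\Delta|\Omega|,\qquad U_k:=(\Delta|G|)^{K-k}S. \tag{3.1}$$
For every class $\kappa$ and every $v\in G$, create a *code word* $[\kappa,v]$ consisting of $\ell_\kappa$ new symbols. Create also a *separator* consisting of $S$ new symbols.

**(3.2) Construction of the strings.** Fix $\omega$. For a node $u$ of depth $k$ and values $\xi\in G^k$ of the variables on the path to $u$, define the *block* $s(u,\xi)$ as follows.

1. If $u$ is a leaf carrying a test of class $\kappa$ whose outcome under $\xi$ is $v$, the block is $[\kappa,v]$ followed by the separator. At a leaf without a test, the block is the separator alone.
2. Otherwise, go through the children $u'$ of $u$ in a fixed order. For each child, write the blocks $s(u',(\xi,\xi'))$ for all $\xi'\in\{0,\dots,p-1\}^M$ in lexicographic order.

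The string for $\omega$ is the block of the root.

A block of depth $k$ has between $U_k$ and $2U_k$ symbols. Hence the strings have polynomial total length. No string has two equal adjacent symbols.

**LEMMA 3.3.** *If the instance is solvable, the strings have a common supersequence of length at most $\sqrt N\,U_0$.*

*Proof.* Take $L$ from Theorem 2.2(a). For $\tau\in G^K$, let $W(\tau)$ consist of all code words
$$[\kappa,\ v+\varphi_\kappa(\tau_{k_1},\dots,\tau_{k_a})],\qquad v\in L(\kappa),\quad 1\le k_1,\dots,k_a\le K,$$
over all classes $\kappa$, followed by the separator. Its length is at most $(K^3+1)S$.

For $\tau\in G^k$ with $k<K$, concatenate the strings $W(\tau,\tau'\bmod p)$ over all $\tau'\in\{0,\dots,2p-1\}^M$ in lexicographic order. Let $W(\tau)$ consist of $\Delta$ copies of the result.

Fix $\omega$ and values of its variables that pass all tests. Let $\xi^*(u)$ be the tuple of these values on the path to $u$. We claim that $s(u,\xi^*(u)+\tau)$ is a subsequence of $W(\tau)$.

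At a leaf this follows from the additivity of $\varphi_\kappa$. At any other node, use one of the $\Delta$ copies for each child $u'$. Let $e\in\{0,\dots,p-1\}^M$ represent the negative of the chosen value at $u'$. The map $\xi'\mapsto\tau'=\xi'+e$, computed over the integers, preserves lexicographic order. By induction it sends the successive blocks of $u'$ into successive strings $W(\tau,\tau'\bmod p)$. This proves the claim.

At the root we obtain a common supersequence of length at most $(K^3+1)2^{MK}U_0=N^{o(1)}U_0$. □

**LEMMA 3.4.** *If the instance is not solvable, every common supersequence is longer than $NU_0$.*

*Proof.* Suppose that $W$ is a common supersequence of length at most $NU_0$, and fix an embedding of each string in $W$. Put $A_k:=(2\Delta)^kN$. Call a block of depth $k$ *short* if its image lies in an interval of $A_kU_k$ positions. All root blocks are short.

Inside a short block of depth $k<K$, at least half of the $|G|$ blocks of each child are short. Indeed, these blocks span disjoint intervals, and $\frac12|G|A_{k+1}U_{k+1}=A_kU_k$.

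Let $\nu:=\lceil6\Delta A_K\ln(2|\Omega|\Delta^K)\rceil$. We select one short block for every seed and every node, each inside the block selected for the parent. We do so in such a way that the selected blocks of depth $k$ are covered by at most $\nu^k$ intervals of length $2A_kU_k$, each block lying within one interval. For $k=0$ this is immediate.

For the induction step, assign each selected block of depth $k$ to an interval containing it, and fix one such interval $I$. Extend $I$ to the left by $U_{k+1}$ positions. Choose a uniformly random position in the extension, which has at most $3A_kU_k$ positions. Let $J$ be the interval of length $2A_{k+1}U_{k+1}$ starting there. Intervals may reach beyond $W$.

Consider a block assigned to $I$ and one child of its node. The interval $J$ contains a given short block of this child whenever it starts at one of the $U_{k+1}$ positions ending with that block's first position. These sets of starting positions are disjoint for different blocks, since every block has at least $U_{k+1}$ symbols. So $J$ contains a short block of the child with probability at least
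$$\frac{\frac12|G|\,U_{k+1}}{3A_kU_k}=\frac1{6\Delta A_k}.$$
There are at most $|\Omega|\Delta^K$ pairs of a seed and a child. By a union bound, some $\nu$ intervals $J$ serve all pairs belonging to $I$. This completes the induction.

Let $L(\kappa)$ consist of those $v$ for which all symbols of $[\kappa,v]$ occur in the intervals of depth $K$. The selected blocks give values to the variables of every $T_\omega$, and under these values all tests pass. Since code words have disjoint symbols,
$$\sum_\kappa\ell_\kappa|L(\kappa)|\le2\nu^KA_KS.$$

Now empty every list of size greater than $g\operatorname{cap}(\kappa)$. Such a list contributed more than $qg\,n_\kappa$ to the sum. By (3.1), the number of seeds affected is therefore at most
$$2\nu^KA_K\Delta|\Omega|/g.$$
For large $N$ we have $A_K\le N^{46}$ and $\nu\le N^{49}$. Since $g\ge N^{2500}$, fewer than half of the seeds are affected. The other systems remain satisfied, contrary to Theorem 2.2(b). □

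## 4. Tests on single values

We now construct the systems of Theorem 2.2. A seed has the form
$$\omega=(\lambda,\mu,y,\sigma_1,\sigma_2,\sigma_3,\sigma_4),$$
where $\lambda=(\lambda_1,\lambda_2)\in F^2$ and $\mu\in F$. The other components are introduced later. All probabilities refer to independent uniform choices of the components.

We name each class by a tuple, and tests with equal tuples have the same class. Capacities are $1$ unless stated otherwise. For each variable we also state its *intended* value in terms of a solution $z$. In the lemmas of §§ 4–6, $L$ is an arbitrary fixed list assignment with $|L(\kappa)|\le g\operatorname{cap}(\kappa)$ for all $\kappa$.

A *form* is a linear map $f:F^N\to F$. We represent $f(z)$ by a variable $\beta=(\beta_1,\beta_2)\in F^2$ with intended value $f(z)\lambda$. The system $H(f;\beta)$ has three tests:
$$\begin{array}{ll}
\text{class}&\text{outcome}\\ \hline
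(\mathrm I,f,\lambda_1)&\beta_1\\
(\mathrm{II},f,\lambda_2)&\beta_2\\
(\mathrm{III},f,\mu,\lambda_1-\mu\lambda_2)\quad&\beta_1-\mu\beta_2
\end{array} \tag{4.1}$$
Each intended outcome is determined by $z$ and the class.

**LEMMA 4.2.** *For every form $f$ there is a set $\mathcal A(f)\subseteq F\times F^2$ of size at most $q^{1/8}$, depending only on $f$ and $L$, with the following property. With probability $1-O(q^{-1/50})$, every $\beta$ that passes $H(f;\beta)$ equals $s\lambda+\rho$ for exactly one $(s,\rho)\in\mathcal A(f)$.*

*Proof.* For $i=1,2$, let $P_i\subseteq F^2$ be the set of pairs $(\lambda_i,\beta_i)$ allowed by the $i$th test. Then $|P_i|\le gq$. The third test says that $p_1-\mu p_2\in P_3(\mu)$, where $p_i=(\lambda_i,\beta_i)$ and $P_3(\mu)$ is a set of at most $gq$ points. We disregard the event $\mu=0$.

Put $\theta:=q^{-1/20}$. As long as some line contains at least $\theta q$ remaining points of $P_i$, record that line and remove these points. At most $g/\theta$ lines are recorded for each $i$. None is vertical, because a vertical line contains at most $g$ points of $P_i$. Let $P_i'$ be the remainder.

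Let $Q$ be the number of triples $(p_1,p_2,\mu)$ with $p_1\in P_1'$, $p_2\in P_2$, and $\mu\ne0$ that pass the third test. They give at most $gq^2$ different pairs $(\mu,p_1-\mu p_2)$. By Cauchy–Schwarz, $Q^2/(gq^2)$ is at most the number of solutions of
$$p_1-p_1'=\mu(p_2-p_2'),\qquad p_1,p_1'\in P_1',\quad p_2,p_2'\in P_2,\quad\mu\neq0.$$
At most $g^2q^3$ solutions have $p_2=p_2'$. For the others, choose $p_2,p_2',p_1$. Then $p_1'$ lies on a given line, so it has at most $\theta q$ choices, and $\mu$ is determined. Hence
$$Q^2\le gq^2(g^2q^3+g^3\theta q^4)\le2g^4\theta q^6.$$
Thus a passing $\beta$ with $p_1\in P_1'$ exists with probability at most $Q/q^3=O(q^{-1/50})$. Since $\mu\ne0$, the same count applies to $p_2\in P_2'$.

Next take two recorded lines $\beta_1=s\lambda_1+\rho_1$ and $\beta_2=s'\lambda_2+\rho_2$ with $s\ne s'$. Condition on $\mu\neq0$ and on $\lambda_1-\mu\lambda_2$. The third outcome is then an affine function of $\lambda_2$ with slope $\mu(s-s')\neq0$, so it passes with probability at most $g/q$. All such pairs of lines together contribute at most $g^3/(\theta^2q)$.

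Let $\mathcal A(f)$ consist of the pairs $(s,(\rho_1,\rho_2))$ given by recorded lines of equal slope. Its size is at most $(g/\theta)^2\le q^{1/8}$. Two distinct maps $\lambda\mapsto s\lambda+\rho$ agree on at most one point of $F^2$, so uniqueness fails with probability at most $q^{1/4-2}$. □

If $\beta=s\lambda+\rho$ for exactly one $(s,\rho)\in\mathcal A(f)$, we call $s$ the *$f$-slope* of $\beta$. Otherwise the $f$-slope is undefined.

Two further tests impose conditions on slopes. The *sum test* for an equation $c_1s_1+c_2s_2+c_3s_3=e$ over $F$ uses three variables $\beta^1,\beta^2,\beta^3$. It has
$$\text{class }(\mathrm{IV},c_1,c_2,c_3),\qquad\text{outcome }c_1\beta^1_1+c_2\beta^2_1+c_3\beta^3_1-e\lambda_1. \tag{4.3}$$
If $\beta^i=s_i\lambda$ and the equation holds, the outcome is zero.

The *bit test* for unknown $j$ has
$$\text{class }(\mathrm V,j)\text{ of capacity }q,\qquad\text{outcome }(\beta_1,\beta_2-\lambda_2). \tag{4.4}$$
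For $\beta=z_j\lambda$ the outcome is $(0,-\lambda_2)$ if $z_j=0$, and $(\lambda_1,0)$ if $z_j=1$. In either case it takes only $q$ values.

**LEMMA 4.5.** *Fix forms $f,f_1,f_2,f_3$, an equation as above, and an index $j$. Each of the following holds with probability at least $1-q^{-1/2}$.*

(a) *Whenever $\beta^1,\beta^2,\beta^3$ pass the sum test and $\beta^i$ has $f_i$-slope $s_i$ for each $i$, the slopes satisfy the equation.*

(b) *Whenever $\beta$ passes the bit test and has an $f$-slope, this slope is $0$ or $1$.*

*Proof.* For (a), fix members of $\mathcal A(f_1),\mathcal A(f_2),\mathcal A(f_3)$ whose slopes violate the equation. The outcome is uniform in $F$, while the list is fixed. The union bound gives $q^{3/8}g/q$.

For (b), fix $(s,\rho)\in\mathcal A(f)$ with $s\notin\{0,1\}$. The outcome is uniform in $F^2$, and the union bound gives $q^{1/8}gq/q^2$. □

## 5. Commitments to short vectors

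We construct commitments on five levels, for lengths $d_1=N,d_2,\dots,d_5$. These lengths are chosen in § 7 so that $d_5\le t$. Write
$$\omega_k:=(\lambda,\mu,y,\sigma_k,\dots,\sigma_4),\qquad\omega_5:=(\lambda,\mu,y).$$

Let $X=(f_1,\dots,f_d)$ be a vector of $d\le d_k$ forms, with repetitions allowed. We shall define an *intended commitment* to $X$ at level $k$, which is an element of $G$ determined by $z$, $X$, and $\omega_k$.

For every position $j$ we shall also define an *opening system* $O_k(X,j;\alpha,\beta)$. It involves two given variables $\alpha,\beta$ and auxiliary variables of its own. Given $X$ and $j$, it depends on the seed only through $\omega_k$. We say that a value of $\alpha$ *opens* to a value of $\beta$ at position $j$ if the auxiliary variables can be chosen so that all tests pass.

The seed *binds* $X$ at level $k$ if, for every $j$ and $\alpha$, all the values $\beta$ to which $\alpha$ opens at $j$ have an $f_j$-slope, and all these slopes are equal. Let $\varepsilon_k$ be the maximum, over all $X$ of length at most $d_k$, of the probability that $X$ is not bound.

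This section treats level 5. The construction uses the induced matchings of the hypercube, which are familiar from monotonicity testing [10]. The way it isolates one entry recalls private information retrieval [9].

Index the coordinates of $G$ by $i\in\{0,1\}^t$, and let $y\in G$. Let $e_j$ be the $j$th unit vector, and put $I_j:=\{i:i_j=0\}$. For a given $j$, split $y$ into the two independent halves
$$y^0:=(y_i)_{i\in I_j},\qquad y^1:=(y_{i+e_j})_{i\in I_j}.$$

Regard an element of $F$ as the coefficient vector of a polynomial over $\mathbb F_p$ of degree less than $M/4$. Evaluation at $M/2\le p$ distinct points gives an additive map $E_j:F\to\mathbb F_p^{I_j}$. For $x\ne0$, the vector $E_j(x)$ has more than $M/4$ nonzero entries. Writing $\odot$ for the entrywise product, we therefore have
$$\Pr_{y^1}\bigl[y^1\odot E_j(x)=v\bigr]\le1/q\qquad\text{for all }x\ne0\text{ and all }v. \tag{5.1}$$

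The intended commitment to $X$ is the vector $\alpha$ with
$$\alpha_i=\sum_{j\le d:\ i_j=0}y_{i+e_j}\,E_j\bigl(\lambda_1f_j(z)\bigr)_i. \tag{5.2}$$
The system $O_5(X,j;\alpha,\beta)$ has one auxiliary variable $\gamma\in\mathbb F_p^{I_j}$. It consists of $H(f_j;\beta)$ and two more tests:
$$\begin{array}{ll}
\text{class}&\text{outcome}\\ \hline
(\mathrm{VI},X,j,\lambda_1,y^0)\quad&\alpha|_{I_j}-\gamma\\
(\mathrm{VII},j,y^1)&\gamma-y^1\odot E_j(\beta_1)
\end{array} \tag{5.3}$$

The intended $\gamma$ makes the second outcome zero. The first outcome then consists of the terms of (5.2) with index $j'\ne j$. For $i\in I_j$ we have $i+e_{j'}\in I_j$, so these terms involve $y$ only through $y^0$. Hence both intended outcomes are determined by $z$ and the class.

**LEMMA 5.4.** $\varepsilon_5=O(d_5\,q^{-1/50})$.

*Proof.* By Lemma 4.2 we may assume that every $\beta$ passing some $H(f_j;\beta)$ has an $f_j$-slope.

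Fix $j$, $y^0$, and $(s,\rho),(s',\rho')\in\mathcal A(f_j)$ with $s\ne s'$. Suppose that one $\alpha$ opens to both $s\lambda+\rho$ and $s'\lambda+\rho'$. Add the two outcomes in (5.3) for each opening, and subtract the results. This gives
$$u+v+y^1\odot E_j\bigl((s-s')\lambda_1+\rho_1-\rho_1'\bigr)=0. \tag{5.5}$$
Here $u$ is a difference of two members of a list that depends only on $\lambda_1$. Likewise, $v$ is a difference of two members of a list that depends only on $y^1$.

Let $Y$ be the number of values of $y^1$. Equation (5.5) defines a bipartite graph with at most $qg^2$ left vertices $(\lambda_1,u)$ and at most $Yg^2$ right vertices $(y^1,v)$. Two left vertices with equal $\lambda_1$ have no common neighbor. Two with different $\lambda_1$ have at most $Y/q$ common neighbors, by (5.1). By Cauchy–Schwarz, the number $Q$ of edges satisfies
$$\frac{Q^2}{Yg^2}\le Q+(qg^2)^2\,\frac Yq.$$
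Hence $Q\le2Yg^3\sqrt q$, and (5.5) is solvable with probability at most $Q/(qY)\le2g^3q^{-1/2}$.

There are at most $d_5q^{1/4}$ choices of $j$ and the two members of $\mathcal A(f_j)$. Summing over them proves the lemma. □

## 6. Commitments to long vectors

We now construct level $k\le4$ from level $k+1$, using a hash tree. An independent random multiplier from $F$ at each height of the tree would make the seed too long. Instead we use many copies of the tree and take all their multipliers from one random polynomial. Within suitable groups of copies, the multipliers at a given height remain unpredictable even when those at all other heights are known.

The construction has integer parameters $B\ge2$ and $b,h\ge1$. Put
$$D:=b^h,\qquad r:=2bh,\qquad R:=rhD.$$
We require
$$B^D\ge d_k,\qquad 2r^h\log(BR^h)\le m, \tag{6.1}$$
and define
$$d_{k+1}:=2BD\,R^{bh}. \tag{6.2}$$

Let $\mathbb K$ be the field with $2^{\lceil m/r^h\rceil}$ elements. Then $(BR^h)^2\le|\mathbb K|\le q$. Fix a subset $\Lambda\subseteq\mathbb K$ of size $R$ and an arbitrary injection $\iota:\mathbb K\to F$.

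The seed component $\sigma_k$ is a polynomial over $\mathbb K$ in $h$ variables, of degree less than $r$ in each. It has $|\mathbb K|^{r^h}\le q^2$ possible values.

A *pattern* is a matrix $a\in\Lambda^{h\times b}$. Match the heights $\ell=1,\dots,D$ bijectively with the tuples $(i_1,\dots,i_h)\in\{1,\dots,b\}^h$. The *multiplier* of pattern $a$ at height $\ell$ is
$$x_\ell(a):=\iota\bigl(\sigma_k(a_{1,i_1},\dots,a_{h,i_h})\bigr).$$
An *$\ell$-fiber* is a set of patterns obtained by fixing all entries except $a_{1,i_1},\dots,a_{h,i_h}$. We identify it with $\Lambda^h$. For each $\ell$, the $\ell$-fibers partition the patterns.

Pad $X$ with zero forms, and place its entries at the leaves of a complete $B$-ary tree of height $D$. For each pattern $a$, define a form $f_{u,a}$ at every node $u$. At a leaf it is the entry of $X$. At a node of height $\ell$ with children $u^0,\dots,u^{B-1}$, it is
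$$f_{u,a}:=\sum_{i=0}^{B-1}x_\ell(a)^i\,f_{u^i,a}. \tag{6.3}$$

Let $u_0,\dots,u_D$ be the path from leaf $j$ to the root. We use three kinds of vectors.

- The *root vector* $X'$ lists $f_{u_D,a}$ for all patterns $a$. It does not depend on $j$.
- The *path vector* $Y_j$ has one position for $f_j$, shared by all patterns. For each $a$ and $\ell$, it has positions for the forms at the $B-1$ children of $u_\ell$ other than $u_{\ell-1}$. It also has positions for the $B-1$ partial sums of (6.3) at $u_\ell$ with at least two terms. The last of these represents $f_{u_\ell,a}$.
- For each $\ell$ and each $\ell$-fiber, a *fiber vector* $Z$ lists the forms at all children of $u_\ell$, for all patterns in the fiber. Each of its positions corresponds to a position of $Y_j$.

All these vectors have length at most $d_{k+1}$.

Each partial sum in $Y_j$ equals the preceding partial sum, or the first child, plus a known multiple of the next child. We call these homogeneous three-term relations the *equations of $Y_j$*. Every position of $Y_j$ occurs in one of them.

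The intended commitment to $X$ at level $k$ is the intended commitment to $X'$ at level $k+1$.

**(6.4) The opening system $O_k(X,j;\alpha,\beta)$.** Introduce a variable $\alpha^Y$, intended to be the level $k+1$ commitment to $Y_j$. Below, "open" means to include the corresponding system $O_{k+1}$ with new auxiliary variables. Positions of $Y_j$ are always opened from $\alpha^Y$.

1. Open the position of $f_j$ in $Y_j$ to $\beta$.
2. For each equation of $Y_j$, open its three positions to three new variables, and apply the sum test to them.
3. For each pattern $a$, introduce a variable $\beta'$. Open the position of $f_{u_D,a}$ in $Y_j$ to $\beta'$. Also open position $a$ of $X'$ from $\alpha$ to $\beta'$.
4. For each fiber vector $Z$, introduce a variable $\alpha^Z$, intended to be the level $k+1$ commitment to $Z$. Add a test with
$$\text{class }(\mathrm{VIII},k,Z,\omega_{k+1}),\qquad\text{outcome }\alpha^Z.$$
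For each position of $Z$, introduce a variable $\beta'$. Open that position from $\alpha^Z$ to $\beta'$, and open the corresponding position of $Y_j$ to $\beta'$.

In the class name, $Z$ stands for the sequence of forms itself. By induction, every intended outcome in $O_k$ is determined by $z$ and its class.

**LEMMA 6.5.** $\varepsilon_k=O(d_kd_{k+1})\,(\varepsilon_{k+1}+q^{-1/6})$.

*Proof.* Fix $X$. Over all $j$, the construction involves $O(d_kd_{k+1})$ vectors and equations. They depend on $\sigma_k$ but not on $\omega_{k+1}$. Outside an event of probability $O(d_kd_{k+1})(\varepsilon_{k+1}+q^{-1/2})$, all these vectors are therefore bound at level $k+1$, and Lemma 4.5(a) holds for all these equations.

For a vector $Z$ that is bound at level $k+1$, each member of $L(\mathrm{VIII},k,Z,\omega_{k+1})$ that opens at every position determines one vector of slopes. Let $\mathcal C(Z)$ be the set of these vectors. If $Z$ is not bound, let $\mathcal C(Z):=\emptyset$. In both cases $|\mathcal C(Z)|\le g$, and $\mathcal C(Z)$ depends only on $Z$ and $\omega_{k+1}$.

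Outside the exceptional event, a solution of $O_k(X,j;\alpha,\beta)$ gives each position of $Y_j$ a single slope, and $\beta$ has the slope of the leaf position. These slopes satisfy the equations of $Y_j$, by step 2. At the root positions they are determined by $\alpha$, by step 3. On each fiber vector $Z$ they form a member of $\mathcal C(Z)$, by step 4.

Suppose that two solutions have the same $\alpha$ but different slopes at the leaf, and subtract their slopes. For each pattern $a$, the difference is nonzero at $u_0$ and zero at $u_D$. Hence, for some $\ell$, it is nonzero at $u_{\ell-1}$ and zero at $u_\ell$. By (6.3), $x_\ell(a)$ is then a root of the nonzero polynomial whose coefficients are the differences at the children of $u_\ell$.

Some $\ell$ serves at least a fraction $1/D$ of all patterns, and so it serves at least this fraction of some $\ell$-fiber. Thus the following event occurs for some $j$, $\ell$, and fiber, with fiber vector $Z$.

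(∗) There are two members of $\mathcal C(Z)$ whose difference, read as a family $(\pi_v)_{v\in\Lambda^h}$ of polynomials of degree less than $B$, satisfies $\pi_v\ne0$ and $\pi_v(\iota(\sigma_k(v)))=0$ for at least $R^h/D$ points $v$.

It remains to bound the probability of (∗) for fixed $j$, $\ell$, and fiber. Let $(i_1,\dots,i_h)$ be the tuple matched with $\ell$. Let $\mathcal H$ be the space of polynomials in $v_1,\dots,v_h$, of degree less than $r$ in each variable, that are multiples of
$$\prod_{s=1}^h\ \prod_{i\ne i_s}(v_s-a_{s,i}).$$
The $a_{s,i}$ here are the fixed entries of the fiber. The dimension of $\mathcal H$ is
$$e=(r-b+1)^h\ge r^h\Bigl(1-\frac1{2h}\Bigr)^h\ge\frac{r^h}2.$$

For a pattern in the fiber and a height $\ell'\ne\ell$, the point at which $\sigma_k$ is evaluated uses at least one fixed entry. Every member of $\mathcal H$ vanishes at that point. The forms in $Z$ involve only heights below $\ell$, so adding a member of $\mathcal H$ to $\sigma_k$ does not change $Z$.

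Condition on $\omega_{k+1}$ and on the coset $\sigma_k+\mathcal H$. This fixes $\mathcal C(Z)$. Fix also one of its at most $g^2$ differences.

A nonzero member of $\mathcal H$ has total degree less than $rh$. By the Schwartz–Zippel lemma [16], it vanishes on less than a fraction $rh/R=1/D$ of $\Lambda^h$. Hence every set of at least $R^h/D$ points contains $e$ points whose values determine a member of the coset.

There are at most $R^{he}$ choices of these $e$ points. At each of them, (∗) leaves fewer than $B$ values for $\sigma_k$. The conditional probability of (∗) is therefore at most
$$g^2\Bigl(\frac{BR^h}{|\mathbb K|}\Bigr)^e\le g^2|\mathbb K|^{-e/2}\le g^2\,2^{-m/4}\le q^{-1/6}.$$
Summing over all $j$, $\ell$, and fibers completes the proof. □

## 7. Proofs of the main results

We first choose the parameters of the four steps.

**LEMMA 7.1.** *For large $N$, the parameters can be chosen so that* (6.1) *holds for $k=1,\dots,4$, each of $d_2,\dots,d_5$ is $N^{o(1)}$, and $d_5\le t$.*

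*Proof.* For $k=1$, take
$$h=1,\qquad b=D=\lceil\sqrt m\rceil,\qquad B=2^{\lceil(\log N)/D\rceil}.$$
Then $B^D\ge N$, $r=2D$, and $R=2D^2$. Moreover,
$$2r\log(BR)\le4\log N+O(\sqrt m\log m)\le m.$$
By (6.2), $\log d_2=O(\sqrt m\log m)$, which is at most $m_2:=m^{3/5}$.

For $k=2,3,4$, suppose that $\log d_k\le m_k$, where $m_k\le m^{3/5}$ and $m_k\to\infty$. Take $B=2$, let $h$ be least with $h^{4h}\ge m_k$, and let $b=h^4$. Then $D=h^{4h}\ge\log d_k$. Also
$$h\le\log m_k,\qquad D=m_k^{1+o(1)},\qquad r^h=2^hD^{5/4}=m_k^{5/4+o(1)},\qquad\log R=O(\log m_k).$$
So the left side of the second condition in (6.1) is at most $m^{3/4+o(1)}\le m$. By (6.2),
$$\log d_{k+1}=O(h^5\log m_k)\le m_{k+1}:=(\log m_k)^7.$$

It follows that $m_5=O((\log\log\log m)^7)=o(\log\log m)$. Hence $d_5\le(\log m)^{o(1)}\le t$. Finally, $d_k\le2^{m^{3/5}}=N^{o(1)}$ for $k\ge2$. □

*Proof of Theorem 2.2.* Let $X_0$ be the vector of the $N$ coordinate forms. The system $T_\omega$ has a variable $\alpha$, intended to be the level 1 commitment to $X_0$, and the following parts.

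1. For each unknown $j$, it has a new variable $\beta$, the system $O_1(X_0,j;\alpha,\beta)$, and the bit test on $\beta$.
2. For each equation of the instance, it has three new variables, the three corresponding systems $O_1$ with the same $\alpha$, and the sum test for $s_1+s_2+s_3=1$.

There are at most $q^3\cdot q^4\cdot(q^2)^4=q^{15}$ seeds. A system $O_k$ consists of $O(d_{k+1})$ systems $O_{k+1}$ and $O(d_{k+1})$ further variables and tests. So $T_\omega$ has $N^{1+o(1)}\le N^2$ variables and tests. All fields have polynomial size, and all forms can be written out. Hence the construction takes polynomial time.

To bound the depth, give each part its own branch below the variables passed to it. The top system uses four levels. Each of $O_1,\dots,O_4$ adds at most four levels, and $O_5$ adds one. The depth is therefore at most $21$.

For (a), give all variables their intended values for a solution $z$, and let each list consist of the outcomes that occur. As noted with each test, a class of bit tests receives $q$ outcomes and every other class receives one.

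For (b), Lemmas 5.4, 6.5, and 7.1 give
$$\varepsilon_1\le N^{1+o(1)}q^{-1/50}=o(1).$$
So with probability $1-o(1)$, the seed binds $X_0$ and Lemma 4.5 holds for all the tests named in parts 1 and 2.

Suppose that $T_\omega$ is satisfied for such a seed. All openings at position $j$ then have the same slope $s_j$. The bit tests give $s_j\in\{0,1\}$, and the sum tests show that these slopes satisfy all equations in $F$. Since $p>3$, they satisfy the equations over the integers. Thus, for an unsolvable instance, only a fraction $o(1)$ of the systems can be satisfied. □

*Proof of Theorem 1.1.* Let $\ell^*$ be the length of a shortest common supersequence of the strings (3.2). By Lemmas 3.3 and 3.4, it is NP-hard to distinguish
$$\ell^*\le\sqrt N\,U_0\qquad\text{from}\qquad\ell^*>NU_0. \tag{7.2}$$
The total length $n$ of the strings is at most $N^C$ for an absolute constant $C$. Any $\delta\le1/(4C)$ will do. □

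*Proof of Theorem 1.2.* The connection between SCS and the SOP is known [6], [8]. We give the two short reductions that we need.

For family costs, create one task for each occurrence of a symbol in a string, and let that symbol be its family. The tasks of one string form a chain. A common supersequence of length $\ell$ gives a feasible order of cost at most $\ell-1$.

Conversely, split a feasible order into maximal runs of one family. No string has equal adjacent symbols, so each run contains at most one task of each string. The families of the runs therefore form a common supersequence. Hence the optimum is $\ell^*-1$.

For line costs, number the symbols $1,\dots,s$. Replace each occurrence of symbol $a$ by $2s+1$ tasks at the alternating locations $2a,2a+1,\dots,2a$. Again the tasks of one string form a chain.

Given a common supersequence, handle each of its symbols $a$ by moving to $2a$ and crossing the segment $[2a,2a+1]$ exactly $2s$ times. All tasks can be done along this walk, so the optimum is at most $4s\ell^*$.

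Conversely, follow a feasible order along the line, and record $a$ whenever the segment $[2a,2a+1]$ is crossed. Each occurrence of $a$ in a string accounts for a time span containing at least $2s$ records of $a$. Along one string, these spans are disjoint and in the correct order. Keeping every $(2s)$th record of each symbol therefore gives a common supersequence. So the optimum is at least $2s\ell^*$.

In both cases (7.2) yields a gap of at least $\sqrt N/2$ on instances with $N^{O(1)}$ tasks. □

## 8. Conclusions

Disjoint chains of precedences are enough to turn two trivial sequencing problems into problems that are NP-hard to approximate within a polynomial factor. This limits every polynomial time method for certifying the quality of a feasible order. By the equivalence of separation and optimization [12], it applies to every linear relaxation with a polynomial time separation algorithm, whichever inequalities are added to those of [4]. Unless P = NP, the small gaps reported there do not extend to all instances with symmetric metric costs.

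The exponent $\delta$ obtained here is very small, and the reduction takes effect only for very large inputs. We have not determined the correct exponent. For SCS it is at most $1/2$: concatenating the strings gives length $n$, while repeating the alphabet once for each position of a longest string gives length at most $(\ell^*)^2$. The better of these two solutions is within a factor $\sqrt n$ of the optimum.
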